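# Robust upper bounds and exercise boundaries for American put options under a running variation cap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive a closed-form, model-free upper bound for an American put when the realized variation of the stock is capped at every date and jumps are allowed. The bound requires a positive interest rate and one explicit inequality among the parameters. Under a constant volatility cap, this inequality holds for all sufficiently short maturities. The bound is valid on an explicit set of paths containing all those that obey the quadratic variation cap. On that set it is the exact super-hedging price in the limit of frequent trading: at every stock price if the interest rate is at least the dividend yield, and above an explicit level otherwise. When the interest rate exceeds the dividend yield, we also determine the short-maturity exercise boundary under a constant volatility cap. A simpler formula strictly improves the bounds of Du, Xue, and Liu (2019) without further assumptions.

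**KEYWORDS** American put, early exercise boundary, quadratic variation, super-hedging

**JEL CLASSIFICATION** C73, D81, G13

## 1 | INTRODUCTION

A seller who hedges an option with a stochastic model is exposed to errors in that model. Robust bounds reduce this exposure by asking for the capital that covers the option on every path in a large set. For American options, such bounds have been obtained from European option prices (Hobson & Neuberger, 2017; Hobson & Norgilas, 2019) and from limits on each one-period return (Lam & Liu, 2014).

DeMarzo, Kremer, and Mansour (2006, 2016) assume only that the total quadratic variation of returns is at most $q^2$. They bound European prices by regret minimization and characterize the optimal European bound recursively. Xue, Du, and Xu (2023) use a momentum strategy to tighten the closed-form European bounds for common parameter values.

Du, Xue, and Liu (2019) treat the American put with stock price $S_0$, strike $K$, maturity $T$, interest rate $r$ and dividend yield $d$. Their Theorems 2 and 4 give the bounds $G(S_0e^{-dT})$ and $G(S_0e^{-(d-r)^+T})$, where

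$$G(x)=\sqrt{Kx}\,\exp\Big(\tfrac12\sqrt{2q^2+\ln^2(x/K)}\Big)-x. \tag{1}$$

They ask for the optimal bound and for tighter bounds out of the money.

A limit on total variation lets all of the variation arrive at once. As a result, their bounds do not depend on $r$ when $r\ge d$, and they never show that immediate exercise is optimal. In this paper we use a cap on the variation accumulated by each date $t$:

$$q^2(\Phi_t)\le q_0^2+\sigma^2t,\qquad q^2:=q_0^2+\sigma^2T>0. \tag{2}$$

Our main results assume $r>0$ and inequality (9) below. To leading order, (9) reads $4(r-d)q\le\sigma^2$.

- Theorem 4 gives a bound $F(S_0)$ that is explicit up to the root of one scalar equation. It needs only a weaker hypothesis than (2). If $q_0=0$, it equals $K-S_0$ below an explicit stock price.
- Theorem 6 shows that $F$ is the optimal bound under the weaker hypothesis as trading becomes frequent. This holds for every $S_0$ if $r\ge d$, and above an explicit level otherwise. Under (2) itself, with $r>d$, it bounds the distance from the optimum by $Kq^3/24$ plus an explicit multiple of $KT^2$.
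- Corollary 7 determines the robust exercise boundary as $T\to0$, for $r>d$ and $q_0=0$.

Proposition 8 needs neither $r>0$ nor (9), and it strictly improves both bounds of Du et al. (2019) under their own assumptions. It also implies that, for $r>d$, $q_0=0$ and small $T$, our at-the-money bound is below every bound that uses only total variation and holds at all trading frequencies.

The method draws on several earlier ideas. The identity for the rebalanced portfolio is standard in stochastic portfolio theory (see Pal & Wong, 2013). Power functions, and paths that drift toward the strike under the threat of one large jump, go back to the lower bound for calls in DeMarzo et al. (2006). Stolyarov, Vasyunin, Zatitskiy, and Zlotnikov (2021) solve terminal-payoff problems for martingales with bounded square function when the payoff has a unimodal second derivative. They use the Bellman functions of Ivanisvili et al. (2016). Our Lemmas 1 and 2 are multiplicative counterparts of that geometry. What we add is the treatment of early exercise, with interest, dividends and a cap that grows over time.

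Section 2 sets up the market and the trading strategy. Section 3 states and proves the bounds, Section 4 evaluates them, and Section 5 lists what remains open. The lemmas are proved in the Appendix.

## 2 | THE PROJECTION TRADING STRATEGY

We use the market of Du et al. (2019). Trading and exercise take place at the dates $t_n=nT/N$, $0\le n\le N$. The bond earns $r\ge0$, and the stock has price $S_n>0$ and dividend yield $d\ge0$. Put

$$X_n=e^{-(r-d)t_n}S_n,\qquad h_n=\ln(X_n/X_{n-1}).$$

Thus $h_n$ is the excess log return. For a nonempty set $\Phi_T$ of paths, let $q^2(\Phi_{t_n})=\sup_{\Phi_T}\sum_{j\le n}h_j^2$.

A self-financing portfolio has discounted value $W_n=W_0+\sum_{j\le n}\Delta_j(X_j-X_{j-1})$, where $\Delta_j$ depends only on $X_0,\dots,X_{j-1}$. The discounted exercise value at time $t$ is $\psi_t(X)^+$, where

$$\psi_t(X)=Ke^{-rt}-e^{-dt}X.$$

Let $\mathcal P(\Phi_T)$ be the infimum of $W_0$ over portfolios with $W_n\ge\psi_{t_n}(X_n)^+$ for all $n$ on every path in $\Phi_T$. Any arbitrage-free price of the put satisfies $P^A\le\mathcal P(\Phi_T)$.

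We measure variation by

$$C_n=\prod_{j\le n}\cosh(h_j/2)\le\exp\Big(\tfrac18\sum_{j\le n}h_j^2\Big),\qquad C_0=1.$$

In period $n$, the quantity $C_n\sqrt{X_n}$ is multiplied by $(1+e^{h_n})/2$. It is therefore the discounted value of a portfolio kept half in the stock and half in the bond.

For $C\ge1$, let $J(C)=(C+\sqrt{C^2-1})^2$, so that $\cosh(\frac12\ln J(C))=C$. For functions $\gamma$ and $v$ on $[0,T]$, define the path sets

$$\mathcal C_N(\gamma)=\{C_n\le\gamma(t_n)\text{ for all }n\},\qquad \mathcal V_N(v)=\Big\{\sum_{j\le n}h_j^2\le v(t_n)\text{ for all }n\Big\}.$$

Let $F$ be $C^1$ and piecewise $C^3$ on $(0,\infty)$. Write $\ell_x(X)=F(x)+F'(x)(X-x)$ for its tangent line. Put $\Gamma(x)=2x^{3/2}F''(x)$, taking right limits at break points. The *portfolio of $F$ at $x$* is

$$\Pi_x(X,C)=\ell_x(X)+\Gamma(x)R_x(X,C),\qquad R_x(X,C)=\sqrt x+\frac X{\sqrt x}-2C\sqrt X. \tag{3}$$

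It is a fixed holding of the bond, the stock and the half-and-half portfolio. The function $\Pi_x(\cdot,1)$ is the unique combination of $1$, $X$ and $\sqrt X$ that agrees with $F$ to second order at $x$. As a function of $x$, $R_x(X,C)$ vanishes at $X/J(C)$ and $XJ(C)$, is negative between these points, and is positive elsewhere.

Call $F$ *regular with center $k$* if $\Gamma$ is nonnegative, nondecreasing on $(0,k]$ and nonincreasing on $[k,\infty)$. For such $F$, let $x_n$ be the point of

$$I_n=[X_n/J(C_n),\ X_nJ(C_n)]$$

nearest to $k$. The projection strategy holds $\Pi_{x_n}$ during period $n+1$ and keeps any surplus in the bond. Note that

$$X_n=x_n/J(C_n)\ \text{ if }x_n<k,\qquad X_n=x_nJ(C_n)\ \text{ if }x_n>k. \tag{4}$$

In both of these cases $\Pi_{x_n}(X_n,C_n)=\ell_{x_n}(X_n)$.

**Lemma 1** *If $F$ is regular, the projection strategy with $W_0=F(S_0)$ satisfies $W_n\ge\Pi_{x_n}(X_n,C_n)$ for all $n$ on every path.*

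## 3 | UPPER BOUNDS FOR AMERICAN OPTIONS

### 3.1 | The bound

Fix $c>1$ and put

$$u=J(c),\qquad p=\frac u{u-1},\qquad\theta=\frac{u-1}{u+1}=\sqrt{1-c^{-2}}.$$

Let $Q_m(X,\eta)=m+X-2\eta\sqrt{mX}$, which is nonnegative for $\eta\le1$. For $D,k>0$, define

$$E(x)=\begin{cases}D(k-x)+D\theta k\,(x/k)^p,&x\le k,\\ D\theta k\,(x/k)^{1-p},&x\ge k.\end{cases} \tag{5}$$

**Lemma 2** *For every $J>0$, the two power functions satisfy*

$$\begin{aligned}x^p:&\quad\Pi_x=\tfrac p\theta\,x^{p-1}Q_{x/u}(X,C/c),&\ell_x(x/J)&=x^p\,\tfrac{u/J-1}{u-1},\\ x^{1-p}:&\quad\Pi_x=\tfrac{p-1}\theta\,x^{-p}Q_{xu}(X,C/c),&\ell_x(xJ)&=x^{1-p}\,\tfrac{u-J}{u-1}.\end{aligned} \tag{6}$$

*The function $E$ is $C^2$ and regular with center $k$, and $-D\le E'<0$. For $C\le c$, its portfolios satisfy*

$$\Pi_x(X,C)\ge D(k-X)\ \text{ if }x\le k,\qquad\Pi_x(X,C)\ge0\ \text{ if }x\ge k. \tag{7}$$

In Sections 3.1 and 3.2 we assume $r>0$ and take

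$$D=e^{-dT},\qquad k=Ke^{(d-r)T},$$

so that $\psi_T(X)=D(k-X)$. Lemmas 1 and 2 then give a hedge for the European put. To cover early exercise, we modify $E$ at low stock prices.

Fix $c_0\in[1,c]$. Under the cap (2), the intended values are $c_0=e^{q_0^2/8}$ and $c=e^{q^2/8}$. Define

$$\alpha_t(y)=1-\frac{e^{r(T-t)}-1}{(p-1)y^p},\qquad\beta_t(y)=1+\frac{e^{d(T-t)}-1}{p\,y^{p-1}}. \tag{8}$$

Our condition on the parameters is

$$\alpha_0(1)\beta_0(1)\ge c_0^2/c^2. \tag{9}$$

Since $\alpha_0(y)<0$ for small $y$, condition (9) gives a root $y\in(0,1]$ of

$$\alpha_0(y)\beta_0(y)=c_0^2/c^2. \tag{10}$$

Fix any such root, and write $\alpha_t,\beta_t$ for the values there. Then $0<\alpha_t\le1\le\beta_t$. Set

$$b=ky,\qquad\lambda=Dp\,y^{p-1},\qquad z_t=\frac bu\,\frac{\alpha_t}{\beta_t},\qquad u_0=J(c_0),\qquad a=u_0z_0<b.$$

The bound is

$$F(x)=\begin{cases}K-x+w\,(x/a)^{u_0/(u_0-1)},&x\le a,\\ K-x+\lambda\beta_0\,Q_{z_0}(x,1/c_0),&a\le x\le b,\\ E(x),&x\ge b,\end{cases} \tag{11}$$

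where $w=\lambda\beta_0Q_{z_0}(a,1/c_0)$. If $c_0=1$, then $w=0$ and the first line is read as $K-x$. The second line is then $K-x+\lambda\beta_0(\sqrt x-\sqrt a)^2$.

The cap under which we prove the bound is

$$\gamma(t)=\min\{c,\bar c(t)\},\qquad\bar c(t)=c\sqrt{\alpha_t\beta_t}.$$

It satisfies $\gamma(0)=c_0$ and $\gamma(T)=c$, and its shape depends on $r$ and $d$. For example, if $d=0$, then

$$\gamma(t)^2=c_0^2+(c^2-c_0^2)\frac{1-e^{-rt}}{1-e^{-rT}}.$$

**Lemma 3** *Assume $r>0$ and (9).*

*i. The function $\gamma$ is nondecreasing, and $\gamma(t)\ge c_0^{1-t/T}c^{t/T}$.*

*ii. If $r\ge d$, then $\gamma=\bar c$ is strictly increasing, and $t\mapsto z_tJ(\gamma(t))$ is an increasing homeomorphism from $[0,T]$ onto $[a,b]$.*

*iii. If $r>d$, define $t'$ by $c_0^{1-t'/T}c^{t'/T}=\gamma(t)$, and let $\nu=(r^2+d^2)/(r-d)^2$. Then*

$$0\le t'-t\le\tfrac T4\big[(r+d)T+2\nu\ln(c/c_0)\big].$$

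**Theorem 4** *Assume $r>0$ and (9). For every $N$ and every $\Phi_T\subseteq\mathcal C_N(\gamma)$,*

$$P^A(S_0,K,T\,|\,\Phi_T)\le\mathcal P(\Phi_T)\le F(S_0).$$

*In particular, this holds under (2) with $c_0=e^{q_0^2/8}$ and $c=e^{q^2/8}$. If $c_0=1$ and $S_0\le a$, then $\mathcal P(\Phi_T)=K-S_0$.*

*Proof* We first check that $F$ is regular. For $x=ky'\le k$, formulas (6) and (8) show that the portfolio of $E$ satisfies

$$\Pi_x(X,C)-\psi_t(X)=Dp\,(y')^{p-1}\Big[\alpha_t(y')\frac xu+\beta_t(y')X-\frac{2C}c\sqrt{\frac{xX}u}\Big]. \tag{12}$$

At $x=b$ this becomes

$$\Pi_b(X,C)=\psi_t(X)+\lambda\beta_t\,Q_{z_t}\big(X,C/\bar c(t)\big),\qquad0\le t\le T. \tag{13}$$

Taking $t=0$ shows that the second line of (11) is $\Pi_b(x,1)$. Hence $F$ is $C^2$ at $b$. Moreover, $\Gamma$ is constant on $[a,b]$, and $\Pi_x=\Pi_b$ there.

Suppose $c_0>1$. By (6) with $c_0$ in place of $c$, the portfolio at $a$ of the first line of (11) is $\psi_0$ plus a multiple of $Q_{z_0}(X,C/c_0)$. The choice of $w$ makes that multiple $\lambda\beta_0$. So this portfolio is $\Pi_b$, and $F$ is $C^2$ at $a$. On $(0,a)$, $\Gamma$ is a positive multiple of a positive power of $x$.

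If $c_0=1$, then $F$ is $C^1$ at $a$, and $\Gamma$ jumps up from zero there. In both cases $F$ is regular with center $k$. In particular, it is convex and decreasing.

Now let $X>0$, $1\le C\le\gamma(t)$ and $J=J(C)$. Let $x$ be the point of $[X/J,XJ]$ nearest to $k$. We claim that

$$\Pi_x(X,C)\ge\psi_t(X). \tag{14}$$

*Case 1: $a\le x\le b$.* The claim follows from (13).

*Case 2: $b\le x\le k$.* Write $\alpha_t(y')=1-A_1(y')^{-p}$ and $\beta_t(y')=1+A_2(y')^{1-p}$, with $A_1,A_2\ge0$. On $[y,\infty)$, the derivative of their product has the sign of

$$pA_1\beta_t(y')-(p-1)A_2\,y'\alpha_t(y'),$$

which is nonincreasing in $y'$. So the product first rises and then falls, where either phase may be absent. It tends to $1$ at infinity. Therefore

$$\alpha_t(y')\beta_t(y')\ge\min\{\alpha_t\beta_t,1\}=\gamma(t)^2/c^2\ge C^2/c^2\qquad(y'\ge y).$$

By the arithmetic–geometric mean inequality, (12) is nonnegative for every $X>0$.

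*Case 3: $x>k$.* Here $X=xJ$. By (6), the difference between the two sides of (14) is

$$f(x)=E(x)\frac{u-J}{u-1}-\psi_t(xJ).$$

Case 2 gives $f(k)=\Pi_k(kJ,C)-\psi_t(kJ)\ge0$. Since $1\le J\le u$, we also have $f'\ge-D+e^{-dt}\ge0$. Hence $f(x)\ge0$.

*Case 4: $x<a$.* Let $J_t=J(\gamma(t))$, so that $J_t\ge\max\{J,u_0\}$ by Lemma 3. We have $X\in[x/J_t,x]$ and $\Pi_x(X,C)=\ell_x(X)$. As $\ell_x-\psi_t$ is affine, it suffices to check the two endpoints.

At $x/J_t$, its value is

$$f(x)=K(1-e^{-rt})-(1-e^{-dt})\frac x{J_t}-w\Big(\frac xa\Big)^{u_0/(u_0-1)}\frac{1-u_0/J_t}{u_0-1},$$

where the last term is absent if $c_0=1$. This function is nonincreasing on $(0,a]$. By (13),

$$f(a)=\Pi_b(a/J_t,\gamma(t))-\psi_t(a/J_t)\ge0.$$

So $f\ge0$ on $(0,a]$.

At the other endpoint we need $F(x)\ge\psi_t(x)$. If $F'(x)+e^{-dt}\ge0$, this follows from $f(x)\ge0$. Otherwise, the minimum of $F-\psi_t$ over $[x,a]$ is attained at $a$ or at a point $x'$ where its derivative vanishes. At $a$ the value is $\Pi_b(a,1)-\psi_t(a)\ge0$. At $x'$ the function $\ell_{x'}-\psi_t$ is constant, so the value is $f(x')\ge0$. This proves (14).

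We also have $\Pi_x(X,C)\ge0$. For $x\ge k$ this is (7). For $x<k$ we have $X<k$, and (14) with $t=T$ applies.

Lemma 1 now gives $W_n\ge\psi_{t_n}(X_n)^+$ from the initial capital $F(S_0)$. By Lemma 3(i), the cap (2) implies $\Phi_T\subseteq\mathcal C_N(\gamma)$. Finally, exercise at time $0$ gives $\mathcal P(\Phi_T)\ge K-S_0$, which proves the last statement. □

### 3.2 | Optimality

The next lemma turns tight tangent lines into a lower bound on the cost of every hedge. Let $\chi(h)$ be either $h^2$ or $8\ln\cosh(h/2)$. Let $v$ be continuous and nondecreasing on $[0,T]$, and positive on $(0,T]$. Define $H(t)\ge0$ by $\chi(H(t))=v(t)$. Let $\Phi^N$ consist of all paths with $\sum_{j\le n}\chi(h_j)\le v(t_n)$ for all $n$.

**Lemma 5** *Let $r,d\ge0$ and $k>0$, and let $F$ be any convex $C^1$ function. Let $U$ be the closed interval between $S_0$ and $k$. Let $\tau:U\to[0,T]$ be continuous and nondecreasing as $x$ moves from $S_0$ to $k$. Suppose that, for $x\in U$,*

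$$\ell_x(X)\le\psi_{\tau(x)}(X)^++\varepsilon$$

*holds at $X=xe^{-H(\tau(x))}$ when $x\le k$, and at $X=xe^{H(\tau(x))}$ when $x\ge k$. Then*

$$\liminf_{N\to\infty}\mathcal P(\Phi^N)\ge F(S_0)-\varepsilon.$$

*If $\tau\equiv T$, the same lower bound holds for the European put.*

**Theorem 6** *Assume $r>0$ and (9).*

*i. If $r\ge d$ or $S_0\ge b$, then*

$$\lim_{N\to\infty}\mathcal P(\mathcal C_N(\gamma))=F(S_0).$$

*ii. Let $v(t)=q_0^2+\sigma^2t$, $q^2=v(T)$, $c_0=e^{q_0^2/8}$ and $c=e^{q^2/8}$. If $r>d$ or $S_0\ge b$, then*

$$F(S_0)-\varepsilon\le\liminf_{N\to\infty}\mathcal P(\mathcal V_N(v))\le\sup_N\mathcal P(\mathcal V_N(v))\le F(S_0),$$

*where*

$$\varepsilon=\begin{cases}Kq^3/24,&S_0\ge b,\\ Kq^3/24+\frac14rKT^2\big(r+d+\nu\sigma^2/4\big),&S_0<b.\end{cases}$$

*Proof* The upper bounds come from Theorem 4.

For the lower bounds, put $t(x)=T$ for $x\ge b$. If $S_0<b$, then $r\ge d$. In that case, put $t(x)=0$ for $x\le a$, and on $[a,b]$ let $t(x)$ be the inverse of the map in Lemma 3(ii). For $x\le k$ and $t=t(x)$, we have

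$$\ell_x(z)=\psi_t(z)\qquad\text{at }z=x/J(\gamma(t)). \tag{15}$$

Outside $[a,b]$, this follows from (6), or trivially when $c_0=1$ and $x<a$. On $[a,b]$ we have $z=z_t$, and (13) gives $\ell_x(z_t)=\Pi_b(z_t,\bar c(t))=\psi_t(z_t)$.

For $x\ge k$, (6) gives $\ell_x(xu)=0$. Part (i) follows from Lemma 5 with $\chi(h)=8\ln\cosh(h/2)$, $v=8\ln\gamma$, $\tau(x)=t(x)$ and $\varepsilon=0$.

For part (ii), we use

$$H\le\ln J(e^{H^2/8})\le H+H^3/24\qquad(H\ge0). \tag{16}$$

Indeed, the middle term vanishes at $H=0$, and its derivative is $\sqrt{s/(1-e^{-s})}$ with $s=H^2/4$. This derivative lies between $1$ and $\sqrt{1+s}\le1+H^2/8$.

Take $\chi(h)=h^2$ and $\tau(x)=t'$. Here $t'=T$ for $x\ge b$, and otherwise $t'$ corresponds to $t=t(x)$ as in Lemma 3(iii). Then $H=\sqrt{v(t')}\le q$ and $e^{H^2/8}=\gamma(t)$.

For $x\le k$ and $X=xe^{-H}$, (16) gives $0\le X-z\le kq^3/24$. Since $F$ is decreasing, (15) yields

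$$\ell_x(X)-\psi_{t'}(X)\le\psi_t(z)-\psi_{t'}(X)\le rK(t'-t)+e^{-dt}kq^3/24.$$

We have $e^{-dt}k\le K$, because $t=T$ or $r>d$. The term $rK(t'-t)$ vanishes for $x\ge b$. For $x<b$ it is bounded by Lemma 3(iii), with $2\ln(c/c_0)=\sigma^2T/4$. So the right side is at most $\varepsilon$.

For $x\ge k$, (6) and (16) give

$$\ell_x(xe^q)=E(x)\frac{u-e^q}{u-1}\le Dk\,\frac{u-e^q}{u+1}\le\frac{Kq^3}{24}.$$

Lemma 5 completes the proof. □

For $S_0\ge b$, the proof uses $\tau\equiv T$. In this range, the American and European puts therefore have the same limiting super-hedging price on $\mathcal C_N(\gamma)$.

The bound also has nearly the optimal rate of decay out of the money. For $S_0\ge k$,

$$F(S_0)=Ke^{-rT}\tanh(\hat q/2)\,(k/S_0)^{1/(e^{\hat q}-1)},\qquad\hat q=\ln u\in[q,\,q+q^3/24].$$

Apply Lemma 5 with $\tau\equiv T$ and $\varepsilon=0$ to the function (5) built from $u=e^q$. It shows that the same expression, with $q$ in place of $\hat q$, is a lower bound for $\liminf_N\mathcal P(\mathcal V_N(v))$. By contrast, (1) decays only like $1/\ln(1/K)$ as $K\to0$.

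The error in Theorem 6(ii) is small enough to locate the exercise boundary under the quadratic variation cap itself.

**Corollary 7** *Fix $r>d\ge0$ and $\sigma>0$, and let $v(t)=\sigma^2t$. Let $S^*(T)$ be the supremum of the prices $S_0$ at which $\mathcal P(\mathcal V_N(v))=K-S_0$ for all $N$. As $T\to0$,*

$$\ln\frac K{S^*(T)}=\sigma\sqrt T\Big[1+\ln\frac{\sigma}{4(r-d)\sqrt T}+o(1)\Big].$$

*Proof* Here $q=\sigma\sqrt T$, $\ln u=q+O(q^3)$ and $p=1/q+O(1)$. Thus $\alpha_0(1)\beta_0(1)=1+O(T^{3/2})$, while $c_0^2/c^2=e^{-\sigma^2T/4}$. So (9) holds for small $T$.

Write $\alpha_0=1-A$ and $\beta_0=1+\omega A$, where

$$0<A<1,\qquad\omega=\frac yu\cdot\frac{e^{dT}-1}{e^{rT}-1}\le\frac dr.$$

Equation (10) becomes

$$(1-\omega)A+\omega A^2=1-e^{-\sigma^2T/4},$$

so $A$ is of exact order $T$. Hence $M=(p-1)y^p=(e^{rT}-1)/A$ stays bounded away from zero and infinity, and

$$\ln(1/y)=p^{-1}\ln\big((p-1)/M\big)\to0.$$

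It follows that $\omega\to d/r$. Both $M$ and $\lambda=DMu/y$ therefore tend to $4(r-d)/\sigma^2$, and

$$\ln\frac Ka=\ln u+\ln\frac1y+O(T)=q\Big[1+\ln\frac{\sigma^2}{4(r-d)q}+o(1)\Big].$$

Theorem 4 gives $S^*\ge a$. For the reverse estimate, fix $\eta\in(0,1)$. The point $x=ae^{\eta q}$ lies in $[a,b]$, and

$$F(x)-(K-x)=\lambda\beta_0a\,(e^{\eta q/2}-1)^2\sim(r-d)K\eta^2T.$$

The left side is nondecreasing in $x$, and the error in Theorem 6(ii) is $O(T^{3/2})$ uniformly in $S_0$. So $S^*\le ae^{\eta q}$ for small $T$. Since $\eta$ is arbitrary, the result follows. □

For comparison, the Black–Scholes boundary without dividends lies at a distance of order $\sqrt{T\ln(1/T)}$ from the strike (Barles, Burdeau, Romano, & Samsoen, 1995). The robust distance is of order $\sqrt T\ln(1/T)$.

### 3.3 | Comparison with bounds based on total variation

We now drop (9) and allow $r=0$. For $q>0$, let $\theta=\sqrt{1-e^{-q^2/4}}$ and

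$$B(x)=(K-x)^++\theta\sqrt{Kx}\,\exp\Big(-\frac{|\ln(x/K)|}{2\theta}\Big).$$

**Proposition 8** *Let $r,d\ge0$ and $q^2(\Phi_T)\le q^2$.*

*i. We have $\mathcal P(\Phi_T)\le B(S_0e^{-(d-r)^+T})$.*

*ii. For all $x>0$,*

$$B(x)-(K-x)^+<\tfrac1{\sqrt2}\big[G(x)-(K-x)^+\big].$$

*The bound in (i) is strictly below both $G(S_0e^{-dT})$ and $G(S_0e^{-(d-r)^+T})$.*

*iii. If $r\ge d$ and $v\equiv q^2$, then $\liminf_N\mathcal P(\mathcal V_N(v))\ge B(S_0)-Kq^3/24$.*

*Proof* In (5), take $c=e^{q^2/8}$, $D=e^{-(d-r)^+T}$ and $k=K/D$. Then $E(x)=B(Dx)$. Lemma 1, (4) and (7) give $W_n\ge(K-DX_n)^+$. This covers the put, because

$$\psi_t(X)=e^{-rt}(K-e^{(r-d)t}X)\qquad\text{and}\qquad e^{(r-d)t}\ge D.$$

For (ii), put $z=\frac12|\ln(x/K)|$ and $s=z/\theta$. Since $\theta<q/2$,

$$\frac{G(x)-(K-x)^+}{\sqrt{Kx}}=e^{\sqrt{z^2+q^2/2}}-e^z>\theta\big(\sqrt{s^2+2}-s\big)=\sqrt2\,\theta e^{-\operatorname{arsinh}(s/\sqrt2)}\ge\sqrt2\,\theta e^{-s}.$$

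The second statement follows because $B$ is decreasing and $e^{-dT}\le e^{-(d-r)^+T}$.

For (iii), apply Lemma 5 to $B$ with $k=K$ and $\tau\equiv0$. The two estimates in the proof of Theorem 6(ii) hold with $t=t'=0$, $D=1$, $H=q$ and $z=x/u$. □

The proof of (i) uses only $C_n\le c$, so it also applies to $\mathcal C_N(\gamma)$. Hence $F(S_0)\le B(S_0e^{-(d-r)^+T})$ whenever Theorem 6(i) applies. In the remaining case, one can take the smaller of the two bounds.

For $r\ge d$, part (iii) limits every bound that uses only total variation and holds for all $N$. This includes any bound obtained by inserting such a European bound, even the optimal one, into Lemma 3 of Du et al. (2019). Theorem 4 goes below this limit. For $r>d$ and $q_0=0$, as $T\to0$,

$$B(K)-F(K)=K\theta\big(1-e^{-rT-(p-1)(r-d)T}\big)=\tfrac12(r-d)KT+O(T^{3/2}),$$

which exceeds $Kq^3/24$ for small $T$.

## 4 | NUMERICAL ANALYSIS

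We take the parameters of the binomial experiment in Du et al. (2019): $S_0=100$, $T=0.25$, $d=0.04$, $\sigma=0.1$, and $r=0.06$ or $r=0.02$. On their tree, $q^2(\Phi_t)=(\sigma+|r-d|\sqrt{T/N})^2t$. We use the limiting cap $\sigma^2t$, so $q_0=0$ and $q=0.05$.

Condition (9) holds for both interest rates. For $r=0.06$ we find $a\approx0.911K$ and $b\approx0.960K$. For $r=0.02$ we find $b\approx0.716K$.

**TABLE 1** Upper bounds for the American put

| $r$ | Bound | $K=90$ | $K=95$ | $K=100$ | $K=105$ | $K=110$ |
|---|---|---|---|---|---|---|
| 0.06 | Du et al. (2019), smaller bound | 1.08 | 1.82 | 3.60 | 6.97 | 11.29 |
| 0.06 | Proposition 8 | 0.29 | 0.87 | 2.50 | 5.97 | 10.39 |
| 0.06 | Theorem 4 | 0.26 | 0.78 | 2.23 | 5.49 | 10.00 |
| 0.02 | Du et al. (2019), smaller bound | 1.12 | 1.92 | 3.85 | 7.36 | 11.74 |
| 0.02 | Proposition 8 | 0.32 | 0.96 | 2.75 | 6.37 | 10.85 |
| 0.02 | Theorem 4 | 0.32 | 0.96 | 2.74 | 6.34 | 10.80 |

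For $r=0.06$, Theorem 4 lowers the earlier bound by 38% at the money and by 76% at $K=90$. At $K=110$, it shows that the put is worth exactly its intrinsic value.

By Theorem 6(ii), no bound that holds for all $N$ under the same cap can improve the unrounded values of Theorem 4 by more than $0.014$. Apart from the entry with $r=0.06$ and $K=105$, the possible improvement is less than $0.0006$.

## 5 | CONCLUSIONS AND FUTURE WORK

A cap on variation at each date leads to an explicit bound for the American put that reflects the cost of delaying exercise. For $r>0$, $r\ge d$ and under (9), the bound is the limiting super-hedging price on $\mathcal C_N(\gamma)$ at every stock price.

Three questions remain open here. We have not determined the optimal bound under a growing cap when (9) fails. We have not proved optimality throughout the range $S_0<b$ when $d>r$. Under the quadratic variation cap itself, we identify the optimum only up to the errors in Theorem 6(ii), in the cases that theorem covers.

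## APPENDIX

### Proof of Lemma 1

Fix $(X,C)$. We have

$$\partial_x\ell_x(X)=F''(x)(X-x),\qquad\Gamma(x)\,\partial_xR_x=F''(x)(x-X).$$

These terms cancel. So for $x<x'$,

$$\Pi_{x'}-\Pi_x=\int_{(x,x']}R_\xi\,\mathrm d\Gamma(\xi).$$

Take $(X,C)=(X_n,C_n)$, and let $U_n$ be the smallest interval containing $I_n$ and $k$. Then $x_n$ minimizes $\Pi_x$ over $U_n$, as the following three cases show.

- If $k\in I_n$, then $R\le0$ on $U_n$. Also $\mathrm d\Gamma\ge0$ to the left of $x_n=k$ and $\mathrm d\Gamma\le0$ to the right.
- If $I_n$ lies to the left of $k$, then $\mathrm d\Gamma\ge0$ on $U_n$. Also $R\le0$ to the left of $x_n$ and $R\ge0$ to the right.
- If $I_n$ lies to the right of $k$, then $\mathrm d\Gamma\le0$ on $U_n\setminus\{k\}$. Also $R\ge0$ to the left of $x_n$ and $R\le0$ to the right.

Since $C_n\ge\cosh(h_n/2)$, we have $X_{n-1}\in I_n$. The point $x_{n-1}$ lies between $X_{n-1}$ and $k$, so $x_{n-1}\in U_n$. Because $\Pi_{x_{n-1}}$ is self-financing,

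$$\begin{aligned}W_n-W_{n-1}&=\Pi_{x_{n-1}}(X_n,C_n)-\Pi_{x_{n-1}}(X_{n-1},C_{n-1})\\&\ge\Pi_{x_n}(X_n,C_n)-\Pi_{x_{n-1}}(X_{n-1},C_{n-1}).\end{aligned}$$

Sum over periods, and use $x_0=S_0$ and $\Pi_{S_0}(S_0,1)=F(S_0)$. □

### Proof of Lemma 2

For the function $x^j$ with real $j$, formula (3) gives

$$\Pi_x(X,C)=(2j-1)x^{j-1}\Big[(j-1)x+jX-\frac{4j(j-1)}{2j-1}\,C\sqrt{xX}\Big].$$

Substitute $j=p$ and $j=1-p$, and use

$$2p-1=\frac1\theta,\qquad\frac p{p-1}=u,\qquad c=\frac{u+1}{2\sqrt u}.$$

This gives the two portfolios in (6). The tangent values follow from $\ell_x(X)=x^j[1+j(X/x-1)]$.

At $k$, the one-sided first derivatives of $E$ are $D(\theta p-1)$ and $D\theta(1-p)$, which are equal. Both second derivatives equal $D\theta p(p-1)/k$. The function $\Gamma$ is a positive multiple of $\exp(-(p-\frac12)|\ln(x/k)|)$, so $E$ is regular. Its derivative increases from $-D$ to $0$.

Finally, (3) is linear in $F$ and reproduces affine functions. Hence (7) follows from (6). □

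### Proof of Lemma 3

Put $s=T-t$, $M=(p-1)y^p$ and $L=py^{p-1}$. Let $\phi(t)=\ln(\alpha_t\beta_t)$, and define

$$g_1=\frac{re^{rs}}{M\alpha_t}>0,\qquad g_2=\frac{de^{ds}}{L\beta_t}\ge0.$$

Differentiation in $t$ gives

$$\phi'=g_1-g_2,\qquad\phi''=-g_1^2-g_2^2-rg_1+dg_2.$$

(i) We show that $\phi'\ge0$ implies $\phi''<0$. This is immediate if $r\ge d$.

Suppose $d>r$. The difference $L-M$ increases in $y$ on $(0,1]$ and equals $1$ at $y=1$. Hence $L-1\le M$. If $g_1\ge g_2$, then

$$\frac{d-r}{g_2}\le\frac d{g_2}-\frac r{g_1}=2+(L-1)e^{-ds}-(M+1)e^{-rs}<2.$$

Thus $\phi''\le g_2(d-r-2g_2)<0$.

Since $\phi(T)\ge\phi(0)$, it follows that the set $\{\phi'\ge0\}$ is an interval $[0,t_1]$ with $t_1>0$. The function $\phi$ is increasing and concave there, and $\phi\ge\phi(T)=0$ on $[t_1,T]$. So $\min\{\phi,0\}$ is nondecreasing and lies above the chord of $\phi$ over $[0,T]$. This proves (i), because $\gamma=c\exp(\frac12\min\{\phi,0\})$.

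(ii) We have

$$\frac{g_2}{g_1}=\frac dr\,e^{(d-r)s}\,\frac yu\,\frac{\alpha_t}{\beta_t}.$$

If $r\ge d$, this ratio is at most $d/r$ and is strictly less than $1$. Hence $\bar c$ increases strictly to $c$. Also, $z_t$ is strictly increasing. The map in (ii) is therefore continuous and strictly increasing, with end values $u_0z_0=a$ and $uz_T=b$.

(iii) Part (i) gives $t'\ge t$. From $g_2\le(d/r)g_1$ we obtain

$$g_1^2+g_2^2\le\nu(\phi')^2,\qquad rg_1-dg_2\le(r+d)\phi'.$$

Thus $0<-(\ln\phi')'\le\nu\phi'+r+d$. Integrating shows that the ratio of any two values of $\phi'$ is at most $e^\kappa$, where

$$\kappa=(r+d)T+2\nu\ln(c/c_0).$$

For $0<t<T$, it follows that

$$\frac{t'}{T-t'}=\frac{\phi(t)-\phi(0)}{\phi(T)-\phi(t)}\le e^\kappa\frac t{T-t}.$$

The logistic function has derivative at most $1/4$, so $(t'-t)/T\le\kappa/4$. At the endpoints, $t'=t$. □

### Proof of Lemma 5

Fix $\eta\in(0,1)$. Choose an integer $m\ge1$ so large that

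$$\delta:=\frac{\ln^2(k/S_0)}m<\min\{\eta,\ v(\eta T/2)\}.$$

For $0\le i\le m$, put

$$\xi_i=S_0(k/S_0)^{i/m},\qquad s_i=(1-\eta)\tau(\xi_i)+\eta T\,\frac{m+i}{2m}.$$

Then $\eta T/2\le s_0<\dots<s_m\le T$. For $N>2m/\eta$, rounding up to the trading grid gives distinct dates $\hat s_i$ with $|\hat s_i-\tau(\xi_i)|\le2\eta T$. Define $H_i>0$ by $\chi(H_i)=v(s_i)-\delta$.

Consider a process $X$ that starts at $S_0$ and moves only at the dates $\hat s_i$.

- At $\hat s_i$ with $i<m$, it moves from $\xi_i$ either to $\xi_{i+1}$ or by a log return of size $H_i$ away from $k$. In the second case it stops.
- At $\hat s_m$, if it has not stopped, it moves from $k$ to $ke^{H_m}$ or $ke^{-H_m}$ and stops.

If $S_0=k$, only the last move is made. After stopping, $X$ stays constant.

At each move, the two outcomes lie on opposite sides of the current value. We can therefore choose probabilities that make $X$ a martingale. Since $\chi(h)\le h^2$, the moves between the points $\xi_i$ use at most $\delta$ of the cap in total. So every path of this process belongs to $\Phi^N$.

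Let $n^*$ be the period in which the process stops. By convexity,

$$F(S_0)+\sum_{j\le n^*}F'(X_{j-1})(X_j-X_{j-1})\le\ell_{X_{n^*-1}}(X_{n^*}).$$

By the hypothesis and uniform continuity on compact sets, the right side is at most

$$\psi_{t_{n^*}}(X_{n^*})^++\varepsilon+\rho(\eta),$$

where $\rho(\eta)\to0$ as $\eta\to0$, independently of $m$ and $N$.

Every super-hedge satisfies $W_{n^*}\ge\psi_{t_{n^*}}(X_{n^*})^+$ and $\mathbb E W_{n^*}=W_0$. Taking expectations gives

$$F(S_0)\le W_0+\varepsilon+\rho(\eta).$$

Take the infimum over hedges, then let $N\to\infty$, and finally let $\eta\to0$.

If $\tau\equiv T$, the same estimate holds with $\psi_T$ in place of $\psi_{t_{n^*}}$. Since $X_N=X_{n^*}$, using $W_N$ in place of $W_{n^*}$ proves the European statement. □
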